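# On the Value of Measurements in Bayesian Quickest Detection of System Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ford, James and Molloy observed that Shiryaev's no change posterior collapses on change-free data when the relative entropy $D$ between the pre and post change densities is below the rate $\lambda$ of the geometric prior. This paper asks whether that threshold matters when the prior is correct. We consider detecting the failure of an arbitrary long-lived monotone system whose components follow Shiryaev's model. The measurements are asymptotically worthless for every such system if and only if $D\le\lambda$. Above the threshold, the best detector with false alarm probability $\alpha$ has the delay of a preset alarm time with false alarm probability $\alpha^s$, up to $O(\log\log(1/\alpha))$, where $s$ is the order at which the Rényi divergence equals $\lambda$. The error term and the range of validity are sharp. We also find the first-order optimal delay for detecting the last of $N$ changes, uniformly in $N$.

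## 1 Introduction

Many monitoring tasks in control and reliability require an alarm soon after a hidden fault. In Shiryaev's Bayesian quickest change detection (QCD) problem [2], the measurement density switches from $b^1$ to $b^2$ at a geometric time with parameter $\rho$. Write
$$\lambda=\log\frac1{1-\rho},\qquad D=D(b^1\|b^2),\qquad \bar D=D(b^2\|b^1).$$
Ford, James and Molloy [1] found that when $D<\lambda$ the no change posterior drifts to zero on data containing no change. They called such measurements insufficiently informative.

That phenomenon concerns a change that never occurs, to which the prior gives probability zero. It leaves no trace in the optimal delay at false alarm probability $\alpha\to0$, which is [3]
$$(1+o(1))\,\frac{\log(1/\alpha)}{\lambda+\bar D}. \tag{1}$$
This paper asks whether insufficiently informative measurements are ever actually uninformative under a correct prior, and what measurements above the threshold are worth.

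Our main contribution is to answer both questions for redundant systems. Such a system outlives most of its components, so its failure time depends on components that have run for a long time without a change. The regime of [1] then governs typical behaviour under the prior. We prove the following.

1. The condition $D\le\lambda$ is necessary and sufficient for measurements to be asymptotically worthless in every long-lived monotone system (Theorem 5).
2. Above the threshold, having measurements is equivalent to relaxing the false alarm constraint from $\alpha$ to $\alpha^s$. The exponent $s$ does not depend on the size or structure of the system (Theorem 6).
3. Formula (1) extends to the last of $N$ changes, uniformly in $N$ (Proposition 7). For Gaussian densities its denominator moves from $\lambda+D$ to $\max(\lambda,D)$ as $N$ grows.

The closest delay result we know is that of Amini and Nguyen [4]. They treat the earliest of a fixed number of change times, and prior rates and relative entropies add as in (1). Ekström and Wang [5] describe optimal stopping regions for a fixed number of Brownian streams. Chan [6] lets the number of streams grow, with one common change time. We know of no earlier delay bounds that are uniform over system structures. Our tools come from renewal theory, reliability theory and reverse hypercontractivity, and are credited where they are used.

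## 2 Shiryaev's Problem for a System of Components

**One component.** The change time $\nu\ge1$ satisfies $P(\nu>k)=e^{-\lambda k}$. Given $\nu$, the measurements $y_k$ are independent, with density $b^1$ for $k<\nu$ and $b^2$ for $k\ge\nu$. This defines $P_\pi$. Under $P_\infty$ every measurement has density $b^1$. We assume that the two measurement laws are distinct and mutually absolutely continuous, and that $D,\bar D<\infty$.

Let $\hat X_k=P_\pi(\nu>k\mid y_{[1,k]})$ be the no change posterior, denoted $\hat X^1_k$ in [1]. With $S_n=\sum_{j=1}^n[\lambda+\log(b^2(y_j)/b^1(y_j))]$, Bayes' rule gives
$$\frac1{\hat X_k}=1+\rho\sum_{j=0}^{k-1}e^{S_k-S_j}. \tag{2}$$
Reversing time shows that under $P_\infty$ the variable $1/\hat X_k$ has the law of
$$W_k=1+\rho\sum_{n=1}^k e^{S_n}.$$
Conditioning on $\{\nu>k\}$ gives, for $f\ge0$,
$$E_\pi[\hat X_kf(\hat X_k)]=e^{-\lambda k}E_\infty[f(\hat X_k)]. \tag{3}$$

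**The exponent.** Let $D_\theta=(\theta-1)^{-1}\log\int(b^1)^\theta(b^2)^{1-\theta}$ be the Rényi divergence, with $D_1=D$. For $0\le\theta\le1$ put
$$\gamma(\theta)=\theta\lambda+(1-\theta)D_\theta=\lambda-\log E_\infty[e^{(1-\theta)S_1}].$$
This function is strictly concave and continuously differentiable, with
$$\gamma(0)=0,\quad \gamma(1)=\lambda,\quad \gamma'(0)=\lambda+\bar D,\quad \gamma'(1)=\lambda-D.$$
Define
$$s=\min\{\theta:\gamma(\theta)=\lambda\},\qquad v=\gamma'(s).$$
If $D\le\lambda$ then $s=1$. If $D>\lambda$ then $s\in(0,1)$ is the solution of $D_s=\lambda$. We have $v>0$ unless $D=\lambda$.

Let $Q_\theta$ make the measurements i.i.d. with density proportional to $(b^1)^\theta(b^2)^{1-\theta}$. Under $Q_\theta$ the walk $S_n$ has drift $\gamma'(\theta)$, and on the first $n$ measurements
$$\frac{dP_\infty}{dQ_\theta}=e^{(\theta-1)S_n+n(\lambda-\gamma(\theta))}. \tag{4}$$

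**Systems.** A *system* consists of $N$ independent copies of the component and a nondecreasing, nonconstant function $\phi:\{0,1\}^N\to\{0,1\}$. Its failure time is
$$T=\min\{k:\phi(1_{\nu^{(1)}>k},\dots,1_{\nu^{(N)}>k})=0\}.$$
Examples include $k$-out-of-$N$ systems and the connectivity of any network. The *parallel system* has $T=\max_i\nu^{(i)}$.

We keep the symbol $P_\pi$ for the joint law, and let $\mathcal F_k$ be generated by all measurements up to time $k$. Let $h$ be the multilinear extension of $\phi$ to $[0,1]^N$, and abbreviate $h(p,\dots,p)$ to $h(p)$. With $G(x)=h(e^{-\lambda x})$, we have
$$P_\pi(T>k)=G(k),\qquad H_k:=P_\pi(T>k\mid\mathcal F_k)=h(\hat X_k^{(1)},\dots,\hat X_k^{(N)}).$$
For $0<a<1$ let $q(a)$ be the real solution of $G(q(a))=a$. We call $\mu=q(1/2)$ the median life.

**Criteria.** For a stopping time $\tau$ and a delay penalty $c>0$, let
$$\mathrm{PFA}(\tau)=P_\pi(\tau<T),\qquad \mathrm{ADD}(\tau)=E_\pi[(\tau-T)^+],\qquad J(\tau)=c\,\mathrm{ADD}(\tau)+\mathrm{PFA}(\tau).$$
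Let $A^*(\alpha)$ be the infimum of ADD subject to $\mathrm{PFA}\le\alpha$, and let $J^*=\inf_\tau J(\tau)$. A *clock* is a deterministic stopping time. We write $A^0(\alpha)$ and $J^0$ for the same infima taken over clocks.

Shiryaev's threshold rule $\tau_\alpha=\inf\{k:H_k\le\alpha\}$ has $\mathrm{PFA}=E_\pi[H_{\tau_\alpha}]\le\alpha$. Any $\tau$ with $\mathrm{PFA}\le\alpha$ has $P_\pi(\tau\le k<T)\le\alpha$, and hence, for $x>0$,
$$E_\pi[H_k;\tau\le k]\le\alpha,\qquad P_\pi(\tau\le k)\le\frac\alpha x+P_\pi(H_k<x). \tag{5}$$

Throughout, $L=\log(1/\alpha)$. Unless stated otherwise, constants and $O(1)$ terms depend only on $\rho,b^1,b^2$ and the parameter $u$ below. In particular, they do not depend on the system or on $\alpha$.

## 3 The Value of Measurements

We begin with the tail of the posterior under no change. The first lemma is a finite-horizon form of the classical Cramér–Kesten estimate [7], and we include a short proof.

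**Lemma 1** (Tail of the no change posterior).

(a) There is $c_2$ such that $E_\infty[\min(1/\hat X_k,t)]\le c_2t^s$ for all $k$ and all $t\ge1$. In particular, $P_\infty(\hat X_k\le1/t)\le c_2t^{s-1}$.

(b) If $0<u<v$, there are $c_1\in(0,1]$ and $k_0$ such that $P_\infty(\hat X_k\le1/t)\ge c_1t^{s-1}$ for $k\ge k_0$ and $1\le t\le e^{uk}$.

*Proof.* (a) This is trivial if $s=1$. Otherwise let $g(x)=\min(e^{sx},e^{(s-1)x})$. By (4),
$$E_\infty[\min(W_k,t)]\le1+\sum_{n\ge1}E_\infty[\min(e^{S_n},t)]=1+t^s\sum_{n\ge1}E_{Q_s}[g(S_n-\log t)].$$
Under $Q_s$ the walk is transient, so its expected number of visits to a unit interval is bounded uniformly over such intervals. Since $g$ decays exponentially in both directions, the last sum is bounded uniformly in $t$.

(b) Let $x=\log(t/\rho)$ and $\sigma=\inf\{n:S_n>x\}$, so that $\sigma\le k$ implies $W_k\ge t$. The walk has drift $v>u$ under $Q_s$. Hence $Q_s(\sigma\le k)\ge3/4$ for all large $k$ and all $t\le e^{uk}$. If $s=1$ then $Q_s=P_\infty$ and we are done.

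If $s<1$ then $K=E_{Q_s}[S_1^2]/v$ is finite, and Lorden's overshoot inequality [8] gives $E_{Q_s}[S_\sigma-x]\le K$. So with $Q_s$-probability at least $1/2$, both $\sigma\le k$ and $S_\sigma\le x+4K$. Therefore
$$P_\infty(\sigma\le k)=E_{Q_s}[e^{(s-1)S_\sigma};\sigma\le k]\ge\tfrac12e^{(s-1)(x+4K)}.\qquad\square$$

We next need two inequalities from reliability theory. The first goes back to Moore and Shannon [9]. The second underlies the closure theorem of Birnbaum, Esary and Marshall; see [10, Ch. 4].

**Lemma 2** (Monotone systems). For every system:

(a) $e^{\lambda x}G(x)/(1-G(x))$ is nonincreasing for $x>0$.

(b) $E_\pi[H_k^\theta]\le h(E_\pi[\hat X_k^\theta])$ for $0<\theta\le1$.

*Proof.* (a) The Efron–Stein inequality for $\phi$ with independent Bernoulli$(p)$ inputs reads $h(p)(1-h(p))\le p(1-p)h'(p)$. Hence the derivative of $\log(G/(1-G))$ is at most $-\lambda$.

(b) For $a\ge b\ge0$ and $p\in[0,1]$, concavity gives
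$$(b+p(a-b))^\theta-b^\theta\le(pa)^\theta-(pb)^\theta.$$
Applying this one coordinate at a time gives $h(p_1,\dots,p_N)^\theta\le h(p_1^\theta,\dots,p_N^\theta)$. Now take expectations, using independence and multilinearity. $\square$

Part (a) implies
$$\min(G(x),1-G(x))\le e^{-\lambda|x-\mu|}\quad(x\ge0),\qquad G(x')\le2e^{-\lambda(x'-x)}G(x)\quad(x'\ge x\ge\mu). \tag{6}$$
Thus $E_\pi|T-\mu|=O(1)$. For every stopping time $\tau$ and every $a\le1/2$, it follows that
$$\mathrm{ADD}(\tau)=\sum_{k\ge\mu}P_\pi(\tau>k)+O(1),\qquad A^0(a)=q(a)-\mu+O(1). \tag{7}$$

The next lemma limits how certain the measurements can make us that the system has failed. It is a reverse hypercontractive inequality that compares the posterior at time $k$ with the prior a bounded time later. The induction step is the standard tensorisation argument for such inequalities [11].

**Lemma 3** (Harmonic mean of the system posterior). Let $0<u<v$. There is a constant $j>0$ such that, for every system, every $k\ge k_0$ and every $\delta\in[e^{-uk},1]$,
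$$E_\pi\Big[\frac1{\delta+H_k}\Big]\le G(k+j)^{-1/s}.$$

*Proof.* Define $j$ by $e^{-\lambda j}=c_1/4$, and put $p=e^{-\lambda(k+j)}$. For $1\le t\le e^{uk}$ let $\psi(t)=E_\pi[(1+(t-1)\hat X_k)^{-1}]$. By (3) and Lemma 1(b),
$$-\psi'(t)=e^{-\lambda k}E_\infty[(1+(t-1)\hat X_k)^{-2}]\ge\tfrac14e^{-\lambda k}P_\infty(\hat X_k\le1/t)\ge p\,t^{s-1}.$$
Integrating, and then using the convexity of $z\mapsto(1+z)^{-1/s}$, we get
$$\psi(t)\le1-\frac{p(t^s-1)}s\le(1+p(t^s-1))^{-1/s}.$$
Write $\|Z\|_r=(E_\pi[Z^r])^{1/r}$ for $r<0$, and let $M(a,b)=((1-p)a^s+pb^s)^{1/s}$. By homogeneity we have shown
$$\|a+(b-a)\hat X_k\|_{-1}\ge M(a,b)\qquad\text{for }0<a\le b\le e^{uk}a. \tag{8}$$

Let $f:\{0,1\}^N\to[\delta,1]$ be nondecreasing, and let $F$ be its multilinear extension evaluated at $(\hat X_k^{(i)})_{i\le N}$. We claim that
$$\|F\|_{-1}\ge(E[f(\xi)^s])^{1/s},$$
where $\xi$ has i.i.d. Bernoulli$(p)$ coordinates.

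The case $N=0$ is trivial. For the induction step, write $F=F_0+(F_1-F_0)\hat X_k^{(N)}$. Here $F_0$ and $F_1$ depend only on the first $N-1$ components, and $F_0\le F_1\le F_0/\delta$. Apply (8) conditionally on those components. Then apply the reverse Minkowski inequality $\|Y+Z\|_r\ge\|Y\|_r+\|Z\|_r$, valid for positive variables and $r<0$. This gives
$$\|F\|_{-1}\ge\|M(F_0,F_1)\|_{-1}=\|(1-p)F_0^s+pF_1^s\|_{-1/s}^{1/s}\ge M(\|F_0\|_{-1},\|F_1\|_{-1}).$$
The induction hypothesis for $F_0$ and $F_1$ now proves the claim.

Finally take $f=\delta+(1-\delta)\phi$. Then $F\le\delta+H_k$ and $E[f(\xi)^s]\ge h(p)=G(k+j)$. $\square$

Parallel systems will serve as the test case.

**Lemma 4** (Parallel systems). For every parallel system and every $\alpha\le1/2$,
$$q(\alpha)=\frac{\log N+L}\lambda+O(1),\qquad A^0(\alpha)=\frac L\lambda+O(1),\qquad \mathrm{ADD}(\tau_\alpha)\le\frac{sL}\lambda+O(1).$$

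*Proof.* We have $(1-e^{-1})\min(1,Ne^{-\lambda x})\le G(x)\le Ne^{-\lambda x}$. This gives the first formula, and (7) gives the second. Since $H_k\le\sum_i\hat X_k^{(i)}$, (3) and Lemma 1(a) give
$$P_\pi(\tau_\alpha>k)\le NE_\pi[\min(\hat X_k/\alpha,1)]=Ne^{-\lambda k}E_\infty[\min(1/\alpha,1/\hat X_k)]\le c_2Ne^{-\lambda k}\alpha^{-s}.$$
The third formula follows from (7). $\square$

Our first theorem gives the threshold of [1] an exact meaning under the prior.

**Theorem 5** (Worthless measurements). The following are equivalent.

(a) $D\le\lambda$.

(b) Along every sequence of systems with $\mu\to\infty$, the mutual information $I(T;\mathcal F_\infty)$ between the failure time and the entire measurement record tends to $0$.

(c) Along every such sequence, $J^0-J^*\to0$ for every $c>0$.

*Proof.* Suppose $D\le\lambda$, and consider first one component. Given all its measurements, the probability that $\nu=n+1$ is proportional to $e^{-S_n}$. These weights are summable $P_\pi$-almost surely, because $S_n/n\to\lambda+\bar D$. By (2),
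$$\tilde X_k:=P_\pi(\nu>k\mid y_{[1,\infty)})=\frac{\rho V_k}{\rho V_k+1/\hat X_k-1},\qquad V_k=\sum_{n\ge k}e^{S_k-S_n}.$$
Given $\nu>k$, the variable $V_k$ has the $P_\pi$-law of $V_0$, and $1/\hat X_k$ has the $P_\infty$-law of $W_k$. Under $P_\infty$ the walk is nondegenerate with drift $\lambda-D\ge0$, so $\limsup S_n=\infty$ and $W_k\to\infty$. Hence
$$\kappa_k^2:=E_\pi[\tilde X_k\mid\nu>k]\to0.$$
Since $E_\pi[\tilde X_k^2]=e^{-\lambda k}\kappa_k^2$, we have $\operatorname{Var}(\tilde X_k)\le\kappa_k^2\operatorname{Var}(1_{\nu>k})$.

We now use Witsenhausen's tensorisation of maximal correlation [12]. For $k\ge1$, expand $1_{T>k}$ in the orthonormal products of the standardised indicators $1_{\nu^{(i)}>k}$. The conditional expectations of these products given $\mathcal F_\infty$ are orthogonal, and one with $l$ factors has norm at most $\kappa_k^l$. So the standard deviation $\sigma_k$ of $P_\pi(T>k\mid\mathcal F_\infty)$ is at most $\kappa_k\sqrt{G(k)(1-G(k))}$. By (6),
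$$\Delta:=\sum_k\sigma_k\le\sum_k\kappa_ke^{-\lambda|k-\mu|/2}\to0\qquad\text{as }\mu\to\infty.$$

To obtain (b), let $Z_k=P_\pi(T=k\mid\mathcal F_\infty)$ and $z_k=E_\pi[Z_k]$. Jensen's inequality and the bound $\log(1+x^2)\le x$ for $x\ge0$ give
$$I(T;\mathcal F_\infty)=\sum_kE_\pi\Big[Z_k\log\frac{Z_k}{z_k}\Big]\le\sum_kz_k\log\Big(1+\frac{\operatorname{Var}Z_k}{z_k^2}\Big)\le\sum_k\sqrt{\operatorname{Var}Z_k}\le2\Delta.$$

To obtain (c), note that the conditional cost of stopping at $n$, given $\mathcal F_\infty$, is
$$c\sum_{k<n}P_\pi(T\le k\mid\mathcal F_\infty)+P_\pi(T>n\mid\mathcal F_\infty).$$
For all $n$ simultaneously, this differs from $J(n)$ by at most $\max(1,c)\sum_k|P_\pi(T>k\mid\mathcal F_\infty)-G(k)|$. Hence $0\le J^0-J^*\le\max(1,c)\Delta$.

Now suppose $D>\lambda$. We show that (b) and (c) both fail for parallel systems. The walk has negative drift under $P_\infty$, so $W_\infty<\infty$ and $E_\infty[\hat X_k]\to\Psi:=E_\infty[1/W_\infty]>0$. Take $N=\lceil e^{\lambda k}\rceil$. Since $1-H_k=\prod_i(1-\hat X_k^{(i)})$, (3) gives
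$$\operatorname{Var}H_k=\big(1-e^{-\lambda k}(2-E_\infty[\hat X_k])\big)^N-(1-e^{-\lambda k})^{2N}\to e^{-2}(e^\Psi-1)>0.$$
Pinsker's inequality gives $I(T;\mathcal F_\infty)\ge2\operatorname{Var}H_k$, so (b) fails.

Lemma 4 with $\alpha=c$ gives $J^*\le c\,(s\lambda^{-1}\log(1/c)+O(1))$. Fix $s'\in(s,1)$. By the same lemma, every clock has either $\mathrm{PFA}>c^{s'}$ or $\mathrm{ADD}\ge s'\lambda^{-1}\log(1/c)-O(1)$. For a sufficiently small fixed $c$ we therefore have $J^0-J^*\ge c$ for all $N$, so (c) fails. $\square$

The quantity $\Psi$ is the limit of the mean posterior plotted in Figure 2 of [1]. Informally, about $Ne^{-\lambda k}$ components survive to time $k$, while about $Ne^{-Dk}$ failed early and nevertheless produced healthy-looking records. When $D<\lambda$ the survivors are lost among these failed components.

Our main theorem quantifies the value of measurements on both sides of the threshold.

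**Theorem 6** (Measurements versus clocks). Let $D\ne\lambda$ and $0<u<v$. There are constants $C$ and $\alpha_0>0$ with the following property. For every system and every $\alpha\le\alpha_0$ such that
$$\log(1/\alpha)\le u\,q(\alpha^s), \tag{9}$$
we have
$$A^0(\alpha^s)-C\;\le\;A^*(\alpha)\;\le\;\mathrm{ADD}(\tau_\alpha)\;\le\;A^0(\alpha^s)+\frac{\log\log(1/\alpha)}\lambda+C. \tag{10}$$
Condition (9) holds whenever the median life is at least $u^{-1}\log(1/\alpha)$, and it is needed only for the first inequality. If $D<\lambda$, the $\log\log$ term can be omitted.

*Proof.* Take $\alpha_0^s\le1/2$ and write $q=q(\alpha^s)$, so that $q\ge\mu$.

*Upper bound.* Suppose $s<1$ and put $\theta=s+1/L$, which is below $1$ for small $\alpha_0$. By (3) and Lemma 1(a),
$$e^{\lambda k}E_\pi[\hat X_k^\theta]=E_\infty[\hat X_k^{\theta-1}]\le1+c_2\int_1^\infty t^{s-\theta-1}dt=1+c_2L.$$
Let $j'=\lambda^{-1}\log(1+c_2L)$. If $s=1$, take instead $\theta=1$ and $j'=0$. In both cases $E_\pi[\hat X_k^\theta]\le e^{-\lambda(k-j')}$. For $k\ge q+j'$, Lemma 2(b) and (6) give
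$$P_\pi(\tau_\alpha>k)\le\alpha^{-\theta}E_\pi[H_k^\theta]\le e\,\alpha^{-s}G(k-j')\le2e^{1-\lambda(k-j'-q)}.$$
By (7), $\mathrm{ADD}(\tau_\alpha)\le A^0(\alpha^s)+j'+O(1)$.

*Lower bound.* Let $\mathrm{PFA}(\tau)\le\alpha$. Put $u'=(u+v)/2$, and take $k_0$ and $j$ from Lemma 3 applied with $u'$. Let $k_1=\lceil qu/u'\rceil$. By (9) we have $q\ge L/u$, so $k_0\le k_1\le q-j$ when $\alpha_0$ is small. Also $e^{-u'k}\le\alpha$ for $k\ge k_1$.

Consider $k$ with $\max(\mu,k_1)\le k\le q-j$. The Cauchy–Schwarz inequality, (5) and Lemma 3 with $\delta=\alpha$ give
$$P_\pi(\tau\le k)^2\le E_\pi[\alpha+H_k;\tau\le k]\;E_\pi\Big[\frac1{\alpha+H_k}\Big]\le2\alpha\,G(k+j)^{-1/s}.$$
By (6), $\alpha^s=G(q)\le2e^{-\lambda(q-k-j)}G(k+j)$. Hence, for a constant $C'$,
$$P_\pi(\tau\le k)\le C'e^{-\lambda(q-k)/(2s)}.$$
These terms have a bounded sum. If $\mu<k_1$, the remaining terms with $\mu\le k<k_1$ sum to at most
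$$k_1P_\pi(\tau\le k_1)=O\big(q\,e^{-\lambda q(1-u/u')/(2s)}\big)=O(1).$$
So $\sum_{k\ge\mu}P_\pi(\tau>k)\ge q-\mu-O(1)$, and (7) completes the proof. $\square$

In (10) the system enters only through its prior lifetime distribution. The densities enter only through $s$ and the constants. When $D<\lambda$, no detector gains more than a bounded number of steps over a clock, even at false alarm probabilities exponentially small in the median life.

## 4 Example: Detecting the Last of Many Changes

By Lemma 4 and Theorem 6, a parallel system satisfying (9) has
$$A^*(\alpha)=\frac{sL}\lambda+O(1).$$
So the lower bound in (10) is attained. We now remove condition (9) for these systems. The variational formula has the form familiar from Derrida's random energy model [13].

**Proposition 7** (Delay uniformly in $N$). Let $D\ne\lambda$ and $T=\max_{i\le N}\nu^{(i)}$. As $\alpha\to0$, uniformly in $N\ge1$,
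$$A^*(\alpha)\sim\mathrm{ADD}(\tau_\alpha)\sim\inf_{0<\theta\le s}\frac{\log N+\theta L}{\gamma(\theta)}-\frac{\log N}\lambda. \tag{11}$$

*Proof.* Write the right side as $L\,\Phi(w)$, where $w=(\log N)/L$. Since $\gamma(\theta)\le\min(\lambda,\theta\gamma'(0))$ on $[0,s]$, we have $\Phi\ge1/\gamma'(0)$.

The function $\omega(\theta)=\gamma(\theta)/\gamma'(\theta)-\theta$ is continuous and strictly increasing on $[0,s]$, from $0$ to $w_c:=\lambda/v-s$. The derivative of $(w+\theta)/\gamma(\theta)$ in $\theta$ has the sign of $\omega(\theta)-w$. Therefore
$$\Phi(\omega(\theta))=\frac1{\gamma'(\theta)}-\frac{\omega(\theta)}\lambda\quad(0\le\theta\le s),\qquad \Phi(w)=\frac s\lambda\quad(w\ge w_c).$$
So $\Phi$ is continuous on $[0,\infty]$, and it suffices to treat sequences along which $w\to w_0\in[0,\infty]$.

If $w_0>w_c$, then $L/q(\alpha^s)\to\lambda/(w_0+s)<v$, and Lemma 4 and Theorem 6 give the result. Assume from now on that $w_0=\omega(\theta_0)$ with $\theta_0\in[0,s]$.

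*Upper bound.* For $0<\theta<s$ we have $\gamma(\theta)<\lambda$. By (3) and the subadditivity of $x^{1-\theta}$,
$$E_\pi[\hat X_k^\theta]=e^{-\lambda k}E_\infty[W_k^{1-\theta}]\le e^{-\lambda k}\sum_{n=0}^ke^{n(\lambda-\gamma(\theta))}\le C_\theta e^{-\gamma(\theta)k}.$$
Lemma 2(b) then gives $P_\pi(\tau_\alpha>k)\le C_\theta N\alpha^{-\theta}e^{-\gamma(\theta)k}$. By (7),
$$\limsup\frac{\mathrm{ADD}(\tau_\alpha)}L\le\frac{w_0+\theta}{\gamma(\theta)}-\frac{w_0}\lambda.$$
The infimum over $\theta$ is $\Phi(w_0)$.

*Lower bound.* Fix $\epsilon\in(0,1/3)$ and let $k=\lfloor(1-3\epsilon)L/\gamma'(\theta_0)\rfloor$. We claim that
$$P_\pi\Big(\max_i\hat X_k^{(i)}\ge\alpha^{1-\epsilon}\Big)\to1. \tag{12}$$
If $w_0=0$, one component suffices. Indeed $1/\hat X_k\le1+V_0e^{S_k}$ by (2), and $S_k/k\to\gamma'(0)$ under $P_\pi$.

If $w_0>0$, let
$$\mathcal E=\Big\{\max_{n\le k}|S_n-n\gamma'(\theta_0)|\le\epsilon\min(1,w_0)L\Big\}.$$
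Then $Q_{\theta_0}(\mathcal E)\to1$, and $W_k\le\alpha^{\epsilon-1}$ on $\mathcal E$ for small $\alpha$. By (3), the bound $W_k\ge\rho e^{S_k}$ and (4),
$$P_\pi(\hat X_k\ge\alpha^{1-\epsilon})\ge e^{-\lambda k}E_\infty[W_k;\mathcal E]\ge\rho\,e^{-\gamma(\theta_0)k}E_{Q_{\theta_0}}[e^{\theta_0S_k};\mathcal E]\ge\tfrac\rho2e^{-(1-2\epsilon)w_0L}.$$
The last step uses $\gamma(\theta_0)-\theta_0\gamma'(\theta_0)=w_0\gamma'(\theta_0)$. There are $N=e^{(w_0+o(1))L}$ independent components, so (12) follows.

Since $H_k\ge\max_i\hat X_k^{(i)}$, (5) and (12) show that $P_\pi(\tau\le k)\to0$ uniformly over rules with $\mathrm{PFA}\le\alpha$. By (7),
$$\liminf\frac{A^*(\alpha)}L\ge\frac{1-3\epsilon}{\gamma'(\theta_0)}-\frac{w_0}\lambda.$$
Let $\epsilon\to0$. $\square$

For $N=1$, (11) reduces to (1). The proof also shows that $\Phi(w)<s/\lambda$ whenever $w<w_c$, that is, whenever $L/q(\alpha^s)$ has a limit above $v$. Hence Theorem 6 is false for every $u>v$.

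The next proposition shows that the $\log\log$ term in (10) is needed. Taking $r$ large shows that its coefficient cannot be reduced.

**Proposition 8** (Sharpness of the error term). Let $D>\lambda$, $0<u<v$ and $r\ge2$. Split $N=nr$ components into $n$ groups of size $r$, and let the system work as long as some group has no failed component. If $\alpha$ is small enough and $L\le u\mu$, then
$$A^*(\alpha)\ge A^0(\alpha^s)+\Big(1-\frac1r\Big)\frac{\log L}\lambda-O(1).$$
Here the constants may also depend on $r$.

*Proof.* As in Lemma 4, $\mu=(\log n)/(r\lambda)+O(1)$ and $A^0(\alpha^s)=sL/(r\lambda)+O(1)$.

Choose $B>1$ with $c_2B^{s-1}\le c_1/2$. For $k\ge\mu$ and integers $l\ge0$ with $B^l\le1/\alpha$, the two parts of Lemma 1 and (3) give
$$P_\pi(B^{-l-1}<\hat X_k\le B^{-l})\ge\tfrac12c_1e^{-\lambda k}B^{ls}.$$
Let $x\in[\alpha,\sqrt\alpha]$. Multiply these bounds over the members of one group, and sum over all nonnegative $l_1,\dots,l_r$ with total $\lfloor\log_B(1/x)\rfloor-r$. The corresponding events are disjoint, and their number is of order $L^{r-1}$. So the product of the group's posteriors exceeds $x$ with probability at least $c_3e^{-r\lambda k}x^{-s}L^{r-1}$, for some $c_3>0$.

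The posterior $H_k$ is at least each of these $n$ independent products. If $\mathrm{PFA}(\tau)\le\alpha$, (5) therefore gives
$$P_\pi(\tau\le k)\le\frac\alpha x+\exp(-c_3ne^{-r\lambda k}x^{-s}L^{r-1}).$$
Define $k^*$ by $ne^{-r\lambda k^*}\alpha^{-s}L^{r-1}=1$. For $\mu\le k\le k^*-1$, put $z=k^*-k$ and $x=\alpha z^2$. This is admissible for small $\alpha$ because $z=O(L)$. The bound becomes
$$z^{-2}+\exp(-c_3e^{r\lambda z}z^{-2s}),$$
which has a bounded sum over $k$. By (7), $\mathrm{ADD}(\tau)\ge k^*-\mu-O(1)$, as required. $\square$

**Gaussian densities.** As in [1], let $b^1$ and $b^2$ have unit variance and means $0$ and $m>0$. Then $D=\bar D=m^2/2$ and $D_\theta=\theta D$. With the critical mean $m_c=\sqrt{2\lambda}$ of [1],
$$s=\min(1,m_c^2/m^2),\qquad v=|D-\lambda|.$$
For $m\ne m_c$, Proposition 7 gives
$$A^*(\alpha)\sim\frac{L}{\lambda+D}\quad\text{for fixed }N,\qquad A^*(\alpha)\sim\frac L{\max(\lambda,D)}\quad\text{for }N\ge\alpha^{-w_c}.$$
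For one component the prior rate and the relative entropy add. For a large parallel system only the larger of the two counts.

The table evaluates these formulas for $\rho=0.05$, where $m_c=0.32$. The last three columns give the limiting delay per unit of $L$.

| $m$ | $s$ | $w_c$ | $N=1$ | $N\ge\alpha^{-w_c}$ | Clock |
|---|---|---|---|---|---|
| 0.23 | 1 | 1.06 | 12.9 | 19.5 | 19.5 |
| 0.40 | 0.64 | 1.15 | 7.6 | 12.5 | 19.5 |
| 0.60 | 0.28 | 0.11 | 4.3 | 5.6 | 19.5 |

The first two rows are the cases shown in Figure 1 of [1]. The sensor with $m=0.23$ cuts the delay by a third for one component, and gives no first-order gain for a large parallel system.

## 5 Discussion

In [1] the threshold $D=\lambda$ marks a weakness of one test statistic on change-free data. For long-lived systems it is a limit on every detector under the correct prior. Below it, no choice of statistic helps asymptotically, even with access to future measurements. Above it, Shiryaev's threshold rule is within $\lambda^{-1}\log\log(1/\alpha)+O(1)$ of optimal for every system satisfying (9). In that range, sensors should be compared by the Rényi order $s$ rather than by $\bar D$.

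The results assume independent, identically distributed components and a fixed $\rho$. The constants have not been optimised, and (10) says little about systems whose lifetime is so concentrated that a clock already has a delay of order $\log\log(1/\alpha)$. The critical case $D=\lambda$ is covered by Theorem 5 but not by the delay formulas. Outside the range (9), we have determined the optimal delay only for parallel systems.
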